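# Properly learning decision trees to small error is hard under every smooth distribution with a deep heavy subcube

Claude

*Autonomous unpublished manuscript*

## Abstract

Koch, Strassle, and Tan (FOCS 2023) showed that properly learning decision trees with queries is NP-hard. Their distribution is built from the instance of the reduction, and they asked how the complexity of the problem depends on the distribution. We study this question for inverse-polynomial error and *smooth* distributions, those in which flipping a bit changes the probability of a point by at most a polynomial factor.

Let $d$ be the largest codimension of a subcube of inverse-polynomial mass. A known dynamic program properly learns polynomial-size trees in time $n^{O(d)}$. Assuming the nonuniform Exponential Time Hypothesis, we prove that time $2^{\Omega(d)}$ is necessary under **every** smooth distribution with $d\ge C\log n$, for a small enough inverse-polynomial error. This holds even for monotone targets and for query learners designed for that one distribution. Under the same assumption, it identifies exactly which smooth distributions admit quasipolynomial-time proper learners.

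We also prove NP-hardness, for inverse-polynomial error, under the fixed product distribution of bias $n^{-\gamma}$. This holds even if the hypothesis may be $2^{(\log n)^{1-\delta}}$ times larger than the target. Both results come from a family of monotone 3-DNFs whose hardness is distilled into a single coreset, the Hamming ball of radius four.

## 1 Introduction

A proper learner for decision trees has access to a target $f$ with a size-$s$ tree and to a distribution $\mathcal D$ over $\{0,1\}^n$. It must return a size-$s$ tree that is accurate under $\mathcal D$. With queries, this takes almost-polynomial time when $\mathcal D$ is uniform [BLQT22], and it is NP-hard when $\mathcal D$ is arbitrary [KST23].

These two results leave the status of most distributions open. The hard distribution of [KST23] encodes a graph and has strongly correlated coordinates. One could therefore hope that the problem becomes easy once $\mathcal D$ is fixed in advance, or has independent coordinates. Koch, Strassle, and Tan proposed relating the tractability of the problem to the complexity of $\mathcal D$, and finding the widest class of distributions for which their lower bound can be avoided [KST23, Section 3].

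**This work.** We first show that the lower bound survives under a fixed distribution with independent coordinates. Let $\mu_p$ be the distribution in which each bit is independently $1$ with probability $p$.

> **Theorem 1 (Hardness under a fixed product distribution).** Fix rationals $\gamma\in(0,1]$ and $\delta\in(0,1)$, and let $p=n^{-\gamma}$. Suppose a $\mathrm{poly}(n)$-time algorithm, given $s\le n$ and queries to a monotone $n$-variable function $f$ with a size-$s$ decision tree, outputs with probability $2/3$ a tree of size at most $2^{(\log n)^{1-\delta}}s$ that is $p^5$-close to $f$ under $\mu_p$. Then $\mathrm{NP}=\mathrm{RP}$.

Only two properties of $\mu_p$ matter. Following [AFK13], call $\mathcal D$ *$\alpha$-smooth* if $\mathcal D(x)\le\alpha\,\mathcal D(y)$ whenever $x$ and $y$ differ in one bit. Any distribution becomes $1/\eta$-smooth once its bits are flipped independently with probability $\eta\le 1/2$. Next, define
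$$\mathrm{codim}_\tau(\mathcal D)=\max\{k:\text{some subcube that fixes $k$ coordinates has mass at least }\tau\}.$$

> **Theorem 2 (Hardness under every smooth distribution).** Assume nonuniform ETH (Section 4). There are constants $c,C>0$ such that the following holds for every query learner and all large $n$. Let $\mathcal D$ be any $\alpha$-smooth distribution over $\{0,1\}^n$, let $\tau\in(0,1]$, and let $d=\mathrm{codim}_\tau(\mathcal D)$.
>
> (a) If $d\ge C\log n$, then properly learning monotone targets of size $s\le d^2$ under $\mathcal D$ to error $\tau/(2\alpha^4)$ takes time at least $2^{cd}$.
>
> (b) For each constant $A\ge1$ there is a constant $r$, depending only on $A$, with the following property. If $d\ge(\log n)^2$, then learning monotone targets of size $s\le d^{2r}$ under $\mathcal D$ by trees of size $As$, to error $\tau/(2\alpha^{4r})$, takes time $2^{d/\mathrm{polylog}\,d}$.

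For comparison, the dynamic program of [GLR99, MR02] properly learns size-$s$ trees to error $\varepsilon$ in time $n^{O(d)}\,\mathrm{poly}(n,s,1/\varepsilon)$, where $d=\mathrm{codim}_{\varepsilon/(2s)}(\mathcal D)$ (Proposition 4.3). It makes no queries and does not know $\mathcal D$. When $\alpha$, $s$ and $1/\varepsilon$ are polynomial in $n$, Theorem 2 matches it up to a logarithmic factor in the exponent and a polynomial change in the error. In particular, we obtain a dichotomy.

> **Corollary 3.** Assume nonuniform ETH, and let $(\mathcal D_n)$ be a sequence of $n^{O(1)}$-smooth distributions. The following are equivalent.
>
> 1. For every constant $k$, trees of size $s\le n^k$ can be properly learned with queries under $\mathcal D_n$, to error $n^{-k}$, in quasipolynomial time.
> 2. For every constant $k$, $\mathrm{codim}_{n^{-k}}(\mathcal D_n)\le\mathrm{polylog}\,n$.

### 1.1 Background and context

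**Lower bounds for query learners.** The closest works are [KST23] and its sequel [KST24]. The sequel proves NP-hardness when the hypothesis may be larger than the target by any constant factor. It reaches a factor of $2^{(\log s)^{1-\delta}}$ under the stronger assumption that SAT has no randomized quasipolynomial-time algorithm. In both papers the distribution depends on the instance and the target is not monotone. We use their framework of *hardness distillation*, in which a small set of inputs, called a *coreset*, certifies that a function needs a large tree. We also borrow their idea of adding variables that amplify only the informative part of the tree size.

**Algorithms for particular distributions.** Under the uniform distribution, Mehta and Raghavan [MR02] gave a quasipolynomial-time proper learner. Blanc, Lange, Qiao, and Tan [BLQT22] improved this to almost-polynomial time with queries, and without queries for monotone targets. Soltani Moakhar et al. [SGBH26] analyzed a greedy heuristic under arbitrary product distributions, with a size bound exponential in the depth of the target. Blanc, Lange, Malik, and Tan [BLMT23] lifted uniform-distribution learners to distributions whose mass function has a shallow decision tree.

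### 1.2 Other related work

Feldman [Fel06] derived hardness for restricted proper learning of DNFs under the uniform distribution from the hardness of minimizing a DNF given its truth table. This route is closed for decision trees, whose truth-table minimization problem is in P [GLR99]. In our proof a Hamming ball takes the place of the truth table. Bshouty and Burroughs [BB03] related minimization to learning under arbitrary product distributions, for axis-parallel concepts in constant dimension.

Sieling [Sie08] showed that minimizing a given decision tree is NP-hard to approximate within any constant. Corollary 6.5 gives NP-hardness of an almost-polynomial factor, for monotone functions.

### 1.3 Technical remarks about Theorems 1 and 2

**Smoothness and small error.** Neither can be dropped from Theorem 2. A point mass has $\mathrm{codim}_1=n$, and learning under it is trivial. The distribution $\mu_{1/n^2}$ is smooth and has $\mathrm{codim}_{1/2}=n$, but the constant $f(0^n)$ has error at most $1/n$.

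**Constant error.** If the distribution may depend on the instance, our construction also gives constant-error hardness. This extends the main theorem of [KST23] to monotone targets (Theorem 7.1).

**What the learner may do.** Only the target is monotone, and the hypothesis can be any tree. In Theorem 2 the learner may also receive advice about $\mathcal D$, whose length counts toward its running time.

**Length of the reduction.** The reduction behind Theorem 2(a) uses linearly many variables, where that of [KST23] uses quadratically many. Our trees have quadratic size, so the bound as a function of $s$ improves only by polylogarithmic factors in the exponent.

## 2 Technical overview

### 2.1 Why a fixed distribution calls for a new target

A learner with small error must be correct on the points that $\mathcal D$ makes likely. Smoothness supplies few such points, namely those within constant distance of a heavy subcube. We therefore need hard functions whose coreset is a ball of constant radius.

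The edge indicator function of [KST23] has a coreset of low Hamming weight, but the bounds proved for it do not separate the Yes and No cases. Its amplified version separates them by duplicating every variable many times. The positive points of its coreset then have polynomially large weight, and exponentially small probability under $\mu_p$.

### 2.2 Overview of the proof

**The core reduction.** Consider a subcube in which $x_a=x_b=1$, the variable $x_c$ is free, and all other variables are $0$. Follow the leftmost branch of a decision tree. If it queries $x_c$ before both $x_a$ and $x_b$, the subcube is cut in two. Otherwise the tree has a chance to keep it whole. The subcube thus enforces the rule "$c$ should come after $a$ or after $b$", with a penalty of one leaf.

Our target has one such subcube for each rule of an NP-hard ordering problem. When any two rules share at most one point, a single tree can avoid the penalties of all the satisfied rules at once. A gadget based on the Fano plane puts every instance in this form.

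**Amplification.** On these subcubes the target equals the OR of $\ell$ further variables. This multiplies each penalty by $\ell$ and adds only one to the weight of the inputs that witness it.

> **The core reduction with a fixed coreset**
>
> ∘ Yes case: If some order violates few rules, then the target has a small tree.
>
> ∘ No case: If all orders violate many rules, then every tree that is correct on the inputs of weight at most $4$ is large.

**From the ball to the distribution.** We place the target on coordinates fixed by a heavy subcube. A hypothesis may query the other coordinates and exploit their correlations with these. Smoothness implies that, for a typical setting of the other coordinates, an accurate hypothesis is still correct on the whole ball.

## 3 Discussion and future work

Table 1 gives two instances of our bounds. The second shows that hardness does not require biased coordinates.

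| Distribution | Lower bound | Upper bound |
|---|---|---|
| $\mu_p$ with $1/n\le p\le p_0$ | $2^{\Omega(\min\{n,\ (\log n)/p\})}$ | $2^{O(\min\{n,\ (\log n)^2/p\})}$ |
| Markov chain with a uniform first bit and switching probability $1/n$ | $2^{\Omega(n)}$ | $2^{O(n)}$ |

*Table 1: Time for proper learning with queries, for $s\le n^2$ and $\varepsilon=n^{-9}$. The lower bounds assume nonuniform ETH, and $p_0>0$ is an absolute constant.*

One remaining problem is the factor of $\log n$ between the exponents. It matters most for the uniform distribution, where $d=O(\log n)$ and Theorem 2 gives nothing superpolynomial. Another is to find a characterization for distributions that are not smooth.

## 4 Preliminaries

**Decision trees.** The size $|T|$ of a tree is its number of leaves, which is one more than the number of internal nodes counted in [KST23]. We assume that no path queries a variable twice. We write $\mathrm{DT}(f)$ for the least size of a tree computing $f$, and $\mathrm{DT}(f,S)$ for the least size of a tree that agrees with $f$ on $S$. Similarly, $\mathrm{DT}_1(f,S)$ is the least number of $1$-leaves of a tree that agrees with $f$ on $S$.

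We identify an input with the set of variables that it sets to $1$. The set of inputs of weight at most $j$ is $\mathrm{Ball}_j$. If two inputs reach the same leaf, then so does their intersection.

**Learning.** Let $\mathrm{dist}_{\mathcal D}(f,g)=\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]$. In the problem $\mathrm{Learn}_{\mathcal D}(s,s',\varepsilon)$, the learner has queries to a function $f$ with $\mathrm{DT}(f)\le s$, and labeled examples from $\mathcal D$. With probability $2/3$ it must output a tree $T$ with $|T|\le s'$ and $\mathrm{dist}_{\mathcal D}(T,f)\le\varepsilon$. Proper learning is the case $s'=s$.

**Nonuniform ETH.** We use the following circuit form of the Exponential Time Hypothesis [IPZ01]. There is a $\kappa>0$ such that, for all large $q$, deciding the satisfiability of 3CNFs with at most $q$ clauses requires circuits of size $2^{\kappa q}$.

### 4.1 Hard problems

**Fact 4.1 (Vertex cover).** A 3CNF with at most $q$ clauses can be mapped in polynomial time to a bounded-degree graph $G$ without isolated vertices, and an integer $k\le|V(G)|$. Satisfiable formulas give $\mathrm{VC}(G)\le k$. Either of the following guarantees can be obtained.

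- *Exact version* [Kar72, GJS76]: $|V(G)|=O(q)$, and unsatisfiable formulas give $\mathrm{VC}(G)\ge k+1$.
- *Gapped version* [PY91, Din07, BS08]: $|V(G)|\le q\,\mathrm{polylog}\,q$, and unsatisfiable formulas give $\mathrm{VC}(G)\ge k+\Omega(|V(G)|)$.

For a circuit $\Phi$ of fan-in-two AND and OR gates, let $\mathrm{opt}(\Phi)$ be the least weight of a satisfying assignment [GM97, ABMP01].

**Fact 4.2 (Minimum monotone satisfying assignment [DS04]).** Fix $\delta>0$. Given such a circuit $\Phi$ of size $q$ and an integer $k\ge1$, it is NP-hard to distinguish $\mathrm{opt}(\Phi)\le k$ from $\mathrm{opt}(\Phi)>2^{(\log q)^{1-\delta}}k$.

### 4.2 The dynamic program

The following is the argument of [GLR99, MR02], stated for a general distribution.

**Proposition 4.3.** There is an algorithm that, for every $\mathcal D$, solves $\mathrm{Learn}_{\mathcal D}(s,s,\varepsilon)$ from examples alone in time $\min\{(2n+1)^d,3^n\}\cdot\mathrm{poly}(n,s,1/\varepsilon)$, where $d=\mathrm{codim}_{\varepsilon/(2s)}(\mathcal D)$.

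*Proof.* Draw $O(s\log n/\varepsilon^2)$ examples. With probability $2/3$, all $n^{O(s)}$ trees of size at most $s$ have empirical error within $\varepsilon/4$ of their true error. Assume that this happens.

For $h=0,1,\dots$, find a tree of least empirical error among those of size at most $s$ and depth at most $h$. This is done by dynamic programming over restrictions of at most $h$ variables and size budgets. Stop when the empirical error is at most $3\varepsilon/4$, so that the true error is at most $\varepsilon$.

Truncating the target's tree at depth $d+1$ changes it on at most $s$ subcubes, each of mass below $\varepsilon/(2s)$. Hence the algorithm stops by $h=d+1$. ∎

## 5 A reduction from precedence rules to decision tree size

### 5.1 Rule systems

**Definition 5.1 (Rule system).** A *rule* on a set $V$ of points is an expression $(a,b\to c)$ with $c\notin\{a,b\}$, where $a=b$ is allowed. Its *body* is $\{a,b\}$ and its *head* is $c$. A linear order of $V$ *violates* the rule if $c$ precedes both $a$ and $b$.

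A *rule system* $R$ is a nonempty multiset of rules in which every point occurs. Its *value* $\mathrm{val}(R)$ is the least number of rules violated by an order. Its *degree* is the largest number of rules containing one point. It is *linear* if every rule has three distinct points and any two rules share at most one point.

Rules are AND/OR precedence constraints, as in [GM97]. The next two claims are variants of standard reductions [Kar72, GM97].

**Claim 5.2 (From vertex cover).** Given a graph $G$, take two points $v,v'$ and the rule $(v',v'\to v)$ for each vertex $v$. Add the rules $(u,v\to u')$ and $(u,v\to v')$ for each edge $\{u,v\}$. This system has value $\mathrm{VC}(G)$.

*Proof.* Given a vertex cover $S$, list $S$, then all primed points, then the other vertices. The violated rules are the vertex rules of $S$.

Conversely, given an order, let $S$ consist of the vertices $v$ for which $v$ or $v'$ is the head of a violated rule. Then $|S|$ is at most the number of violated rules. For an edge $\{u,v\}$, the earliest of $u,v,u',v'$ is the head of a violated rule. So $S$ is a vertex cover. ∎

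**Claim 5.3 (From monotone circuits).** Let $\Phi$ have $h$ inputs and output gate $o$. Take its inputs and gates as points, with the following rules:

- $(o,o\to y)$ for each input $y$;
- $h$ copies of $(a,b\to g)$ for each gate $g=a\vee b$;
- $h$ copies each of $(a,a\to g)$ and $(b,b\to g)$ for each gate $g=a\wedge b$.

This system has value $\mathrm{opt}(\Phi)$.

*Proof.* Given a satisfying set $S$ of inputs, list $S$, the true gates, the other inputs, and the false gates. Each group of gates is listed in topological order. The violated rules are the input rules of $S$.

Conversely, an order that violates a gate rule violates at least $h\ge\mathrm{opt}(\Phi)$ rules. For any other order, let $S$ be the set of inputs preceding $o$, so that exactly $|S|$ rules are violated. Each AND gate follows both of its children, and each OR gate follows at least one. By induction along the order, every point up to and including $o$ is true under $S$. Thus $|S|\ge\mathrm{opt}(\Phi)$. ∎

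**Lemma 5.4 (Linearization).** Every rule system can be transformed in polynomial time into a linear one of the same value, with seven times as many rules. Degree $\Delta$ becomes at most $\max\{3,2\Delta\}$.

*Proof.* Replace each rule $(a,b\to c)$ by six new points $w_1,\dots,w_6$ and the rules
$$(a,w_2\to w_6),\quad(w_6,w_1\to w_5),\quad(w_5,b\to w_4),\quad(w_4,w_6\to w_3),$$
$$(w_3,w_5\to w_2),\quad(w_2,w_4\to w_1),\quad(w_1,w_3\to c).$$
If $a,b,c$ are all renamed $w_0$, these become the lines $\{w_i,w_{i+1},w_{i+3}\}$, $i\in\mathbb Z_7$, of the Fano plane. So two rules of one gadget share at most one point. The same is true across gadgets, because each rule has at most one old point. The degree bound is immediate.

Suppose that an order of all the points puts $c$ before $a$ and $b$. The earliest point of the gadget is then $c$ or some $w_i$. That point is the head of a gadget rule, and this rule is violated. So the value does not decrease.

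Conversely, take an order of the old points. Insert the new points of each gadget after the earlier of $a,b$ and before the next old point. Use the sequence $w_6,w_5,w_4,w_3,w_2,w_1$ if the earlier point is $a$, and $w_4,w_3,w_2,w_1,w_6,w_5$ otherwise. In both cases the first six rules are satisfied. The seventh is violated only if $c$ precedes $a$ and $b$. So the value does not increase. ∎

### 5.2 The target function

Let $R$ be a linear system on $V$ with $m$ rules and degree $\Delta$. Note that $|V|\le3m$. Fix positive integers $B$ and $\ell$. Each point $v$ has a *block* $X_v$ of $B$ variables, and there are $\ell$ further variables $z_1,\dots,z_\ell$. The *support* of an input is the set of points whose blocks contain a $1$.

**Definition 5.5 (The function $F=F_{R,B,\ell}$).** An input is accepted by $F$ if

1. its support is not contained in any single rule, or
2. its support contains the body of a rule, and some $z_i$ equals $1$.

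This function is monotone, and it can be evaluated without knowing a good order.

It is also a 3-DNF. The second condition is witnessed by three variables. For the first, take two points of the support. Either they share no rule, or they share exactly one and a third point of the support lies outside it.

Call two block variables a *stray pair* if no rule contains both of their points. Let $M$ be the number of stray pairs, so that $M\le 9m^2B^2/2$.

**Theorem 5.6 (Decision tree complexity of $F$).** Let $K=B^2m+B^3\,\mathrm{val}(R)$.

∘ Upper bound: $\mathrm{DT}(F)\le M+\ell K+13\Delta mB^3$.

∘ Lower bound: $\mathrm{DT}_1(F,\mathrm{Ball}_4)\ge M+\ell K$.

We prove the upper bound here and the lower bound in Section 6.1.

*Proof of the upper bound.* Fix an optimal order of $V$. The tree has four phases.

*Phase 1.* Query the blocks in this order until a $1$ appears. If none does, output $0$. Otherwise, suppose that it appears in $X_u$.

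*Phase 2.* Query the blocks of the points after $u$ until a $1$ appears. Take these points in three groups, in a fixed order that depends only on $u$:

- (i) points that share no rule with $u$;
- (ii) points $v$ for which $\{u,v\}$ is a body;
- (iii) the remaining points.

If no $1$ appears, the support is $\{u\}$, and we output $0$. If it appears in group (i), output $1$. Otherwise it appears in a block $X_v$, where $u$ and $v$ lie in a unique rule $\rho$. Let $w$ be the third point of $\rho$.

*Phase 3.* Query all unqueried block variables outside $X_u\cup X_v\cup X_w$, and output $1$ as soon as one equals $1$. If none does, the support lies in $\rho$. By linearity, the only body it can contain is that of $\rho$.

*Phase 4.* If $\{u,v\}$ is the body of $\rho$, compute $\mathrm{OR}(z)$. Otherwise $w$ belongs to the body, and we query the unqueried variables of $X_w$ until a $1$ appears. We compute $\mathrm{OR}(z)$ if one does, and output $0$ if none does.

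This tree computes $F$. We now count the copies of $\mathrm{OR}(z)$ that belong to a rule $\rho=(a,b\to c)$.

- Suppose $\{u,v\}=\{a,b\}$. Then $u$ is the earlier of the two. There is one copy for each choice of the two variables found, for a total of $B^2$.
- Suppose $v=c$. Then $\{u,w\}$ is the body, and by linearity $c$ is in group (iii). All of $X_w$ was already queried, either in Phase 1 or in group (ii). So there is no copy.
- Suppose $u=c$. A copy requires $X_w$ to be unqueried when Phase 4 begins. Then $v$ and $w$ both come after $c$, so $\rho$ is violated. Also $v$ comes before $w$ in Phase 2, which determines $v$. There are at most $B^3$ such copies.

In total there are at most $K$ copies, each with $\ell$ internal nodes.

It remains to count the other internal nodes. Phase 1 has at most $3mB$. Phase 2 has one for each pair of variables in different blocks, and there are $M+3mB^2$ such pairs. Below each of the $3mB^2$ pairs that are not stray, the block queries of Phases 3 and 4 form a single path. This path only queries blocks of points that share a rule with $u$, so it has at most $2\Delta B$ nodes. The number of leaves is therefore at most
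$$1+\ell K+3mB+M+3mB^2+6\Delta mB^3\le M+\ell K+13\Delta mB^3.\qquad∎$$

## 6 Hardness distillation and learning consequences for small error

### 6.1 The ball of radius four is a coreset

Let $T$ be any tree on the variables of $F$. For $i\in[\ell]$, let $\pi_i$ be the path followed by the input $\{z_i\}$. Define an order $\prec_i$ on the block variables by listing those queried on $\pi_i$, in the order of the queries, and then the rest.

**Definition 6.1 (Witnesses).** The witnesses of *type $0$* are the stray pairs. For $i\in[\ell]$, the witnesses of *type $i$* are the following inputs, for each rule $(a,b\to c)$:

- $\{x_a,x_b,z_i\}$ for all $x_a\in X_a$ and $x_b\in X_b$;
- $\{x_a,x_b,x_c,z_i\}$ for all $x_a\in X_a$, $x_b\in X_b$ and $x_c\in X_c$ with $x_c\prec_i x_a$ and $x_c\prec_i x_b$.

A witness is *intact* if $T$ agrees with $F$ on all of its subsets.

Every witness is a $1$-input of weight at most $4$. If $T$ agrees with $F$ on $\mathrm{Ball}_4$, then all witnesses are intact. The next lemma therefore gives the lower bound of Theorem 5.6.

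**Lemma 6.2 (Witnesses need separate leaves).** There are at least $M+\ell K$ witnesses. Distinct intact witnesses reach distinct $1$-leaves of $T$.

*Proof.* We first count. Type $i$ has $B^2m$ witnesses of weight three. Choose a uniformly random variable from each block, and order $V$ by comparing these variables under $\prec_i$. This order always violates at least $\mathrm{val}(R)$ rules. The expected number of violated rules equals $B^{-3}$ times the number of type-$i$ witnesses of weight four. Hence each type $i\ge1$ has at least $K$ witnesses.

Now suppose that distinct intact witnesses $y$ and $y'$ reach the same leaf. Then $y\cap y'$ reaches it too, so $F(y\cap y')=1$.

Suppose that $y$ has type $0$. Its proper subsets are $0$-inputs, so $y\subseteq y'$. But no other witness contains a stray pair. The same argument applies to $y'$, so neither has type $0$.

The support of $y\cap y'$ thus lies in a rule, and $y\cap y'$ must satisfy the second condition of Definition 5.5. By linearity, the support of each of $y,y'$ contains only one body. So $y$ and $y'$ come from the same rule $(a,b\to c)$ and contain the same $x_a$, $x_b$ and $z_i$. Since they are distinct, we may assume that $y=\{x_a,x_b,x_c,z_i\}$ and $x_c\notin y'$.

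The inputs $\{z_i\}$ and $\{x_a,x_b,z_i\}$ are subsets of $y$ on which $F$ differs. Hence $\pi_i$ queries $x_a$ or $x_b$. By the definition of $\prec_i$, it queries $x_c$ before either of them. The input $y$ therefore follows $\pi_i$ until the query to $x_c$. As $y$ and $y'$ differ on this variable, they cannot reach the same leaf. ∎

### 6.2 From the ball to a smooth distribution

**Lemma 6.3 (Transfer).** Let $\mathcal D$ be $\alpha$-smooth, and let $j$ be a constant. Suppose that $I\subseteq[n]$ and $\beta\in\{0,1\}$ are such that the subcube $Q=\{x:x_i=\beta\text{ for all }i\in I\}$ has mass at least $\tau$. Suppose also that $\mathrm{Learn}_{\mathcal D}(s,s',\tau/(2\alpha^j))$ can be solved for monotone targets in time $t$.

Then there is a procedure that takes a circuit for a monotone function $g$ of at most $|I|$ variables and behaves as follows.

∘ Yes case: If $\mathrm{DT}(g)\le s$, it accepts with probability at least $1/3$.

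∘ No case: If $\mathrm{DT}(g,\mathrm{Ball}_j)>s'$, it never accepts.

Its running time is polynomial in $n$, $t$ and the circuit size. Its randomness consists of coin flips, $t$ draws from $\mathcal D$, and one draw from $\mathcal D$ conditioned on $Q$.

*Proof.* Add dummy variables so that $g$ is defined on $\{0,1\}^I$. This changes neither $\mathrm{DT}(g)$ nor $\mathrm{DT}(g,\mathrm{Ball}_j)$. First suppose that $\beta=0$.

*The reduction.* Run the learner for $t$ steps on $f(x)=g(x_I)$, using the circuit to answer queries and label examples. Reject unless it outputs a tree $T$ of size at most $s'$. Take an independent draw from $\mathcal D$ conditioned on $Q$, and let $w$ be its part outside $I$. Accept if and only if the restricted tree $T_w$ agrees with $g$ on $\mathrm{Ball}_j$.

*No case.* We have $|T_w|\le s'$, so the procedure rejects.

*Yes case.* Call $w$ *bad* if $T_w$ errs on some $y(w)\in\mathrm{Ball}_j$. By smoothness,
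$$\mathrm{dist}_{\mathcal D}(T,f)\ \ge\sum_{w\text{ bad}}\mathcal D(y(w),w)\ \ge\ \alpha^{-j}\sum_{w\text{ bad}}\mathcal D(0^I,w)\ \ge\ \alpha^{-j}\,\tau\,\Pr[w\text{ is bad}\mid Q].$$
When the learner succeeds, the last probability is at most $1/2$. So the procedure accepts with probability at least $\frac23\cdot\frac12$.

If $\beta=1$, use the target $f(x)=1-g(\overline{x_I})$, which is also monotone. Swapping the children of every node and flipping every leaf converts between trees for $g$ and trees for $1-g(\overline{\,\cdot\,})$. The same argument then applies to the ball around $1^I$. ∎

### 6.3 Proof of Theorem 1

**Claim 6.4 (Instances with a large gap).** Given $(\Phi,k)$ as in Fact 4.2, we can construct in polynomial time a function $F$ and an integer $s\le\mathrm{poly}(q)$ with the following properties.

∘ Yes case: If $\mathrm{opt}(\Phi)\le k$, then $\mathrm{DT}(F)\le s$.

∘ No case: If $\mathrm{opt}(\Phi)>\lambda k$, then $\mathrm{DT}(F,\mathrm{Ball}_4)>\lambda s/3$.

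*Proof.* We may assume that $k\le q$. Claim 5.3 and Lemma 5.4 give a linear system $R$ with $m=\mathrm{poly}(q)$ rules and value $\mathrm{opt}(\Phi)$. Set $B=m$, $\ell=18m^2$ and $s=3k\ell B^3$. Since $\Delta\le m$, we have $M+13\Delta mB^3\le\ell B^3$. Theorem 5.6 now gives
$$\ell B^3\,\mathrm{opt}(\Phi)\le\mathrm{DT}(F,\mathrm{Ball}_4)\le\mathrm{DT}(F)\le\ell B^3(\mathrm{opt}(\Phi)+2).$$
Both cases follow, using $k+2\le3k$. ∎

*Proof of Theorem 1.* Apply Fact 4.2 with $\delta/2$, and then Claim 6.4. Let $N$ be the number of variables of $F$. Choose $n=\mathrm{poly}(q)$ with $n\ge s$ and $n^\gamma\ge\max\{N,8\}$. For large $q$, the gap $2^{(\log q)^{1-\delta/2}}/3$ exceeds $2^{(\log n)^{1-\delta}}$.

The distribution $\mu_p$ is $1/p$-smooth. Its first $N$ bits are all $0$ with probability at least $(1-p)^{1/p}\ge1/4$. Since $p^5\le p^4/8$, Lemma 6.3 applies with $j=4$ and $\tau=1/4$. Its draws can be generated in polynomial time up to exponentially small statistical error, which does not affect the No case. We obtain a polynomial-time algorithm with one-sided error for an NP-hard problem. ∎

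Running the construction of Section 5.2 with an arbitrary order produces a tree for $F$ in polynomial time. Claim 6.4 therefore has the following consequence as well.

**Corollary 6.5 (Decision tree minimization).** Fix $\delta>0$. Given a size-$S$ tree that computes a monotone 3-DNF, it is NP-hard to approximate the size of the smallest equivalent tree within a factor of $2^{(\log S)^{1-\delta}}$.

### 6.4 Proof of Theorem 2

**The instances.** Start with a 3CNF of at most $q$ clauses. Apply Fact 4.1, Claim 5.2 and Lemma 5.4. The result is a linear system $R$ with $m=\Theta(|V(G)|)$ rules, degree $\Delta=O(1)$ and value $\mathrm{VC}(G)$, and we have $k\le m$. Set
$$B=1,\qquad \ell=14\Delta m,\qquad s=M+\ell(m+k)+13\Delta m.$$
Then $F$ has $O(m)$ variables, $M\le\ell m/3$, and $s\le3\ell m\le\ell^2$.

If the formula is satisfiable, Theorem 5.6 gives $\mathrm{DT}(F)\le s$. In all cases,
$$\mathrm{DT}_1(F,\mathrm{Ball}_4)\ \ge\ M+\ell K\ >\ s+\ell\,(\mathrm{VC}(G)-k-1).\tag{1}$$

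Suppose that we use the gapped version of Fact 4.1. Unsatisfiable formulas then give $\mathrm{VC}(G)\ge k+\eta m$ for a constant $\eta>0$. By taking constantly many disjoint copies of $G$, we may assume that $m\ge2/\eta$. For these formulas, (1) yields
$$M+\ell K\ >\ s+\eta\ell m/2\ \ge\ (1+\eta/6)\,s.\tag{2}$$

*Proof of Theorem 2(a).* Take a subcube of codimension $d$ and mass at least $\tau$. At least half of its fixed coordinates have the same value $\beta$. Let $I$ be the set of these coordinates. Freeing the others only increases the mass, so $I$ and $\beta$ satisfy the hypothesis of Lemma 6.3.

Use the exact version of Fact 4.1. Choose $q=\Theta(d)$ so that $F$ always has at most $d/2$ variables, and hence $s\le d^2$. By (1), unsatisfiable formulas give $\mathrm{DT}(F,\mathrm{Ball}_4)>s$. A time-$t$ learner and Lemma 6.3 thus give a test for satisfiability with one-sided error.

The distribution of the test's randomness does not depend on the formula, so we can fix the randomness as in [Adl78]. There are $2^{O(q\log q)}$ formulas. After $O(q\log q)$ independent repetitions, some choice of coins and draws is correct for all of them. Hardwire this choice, together with $I$, $\beta$ and any advice.

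For large $n$, the resulting circuit has size at most $(nt)^{c_0}$, where $c_0$ is an absolute constant. Nonuniform ETH gives $(nt)^{c_0}\ge2^{\kappa q}=2^{\Omega(d)}$. If $d\ge C\log n$ for a large enough $C$, then $t\ge2^{cd}$. ∎

For part (b) we amplify the gap in (2). The XOR lemmas used for this purpose in [HJLT96, Sie08, KST24] would destroy monotonicity, so we use an analogue for AND.

**Lemma 6.6 (Conjunctions multiply $1$-leaves).** For functions $g,h$ on disjoint sets of variables, and any sets $S,S'$ of inputs,
$$\mathrm{DT}_1(g\wedge h,\,S\times S')\ge\mathrm{DT}_1(g,S)\cdot\mathrm{DT}_1(h,S').$$

*Proof.* We use induction on a tree $T$ that agrees with $g\wedge h$ on $S\times S'$. If either set is empty, the right side is $0$, so assume that both are nonempty. If $T$ is a $0$-leaf, one of the functions vanishes on its set, and the right side is $0$. If $T$ is a $1$-leaf, both functions equal $1$ on their sets, and the right side is $1$.

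Otherwise, by symmetry, the root queries a variable of $g$ and splits $S$ into $S_0$ and $S_1$. By induction, $T$ has at least
$$\big(\mathrm{DT}_1(g,S_0)+\mathrm{DT}_1(g,S_1)\big)\cdot\mathrm{DT}_1(h,S')$$
$1$-leaves. The first factor is at least $\mathrm{DT}_1(g,S)$, because trees for $S_0$ and $S_1$ can be joined under that root. ∎

*Proof of Theorem 2(b).* Use the gapped version of Fact 4.1, and choose $r$ with $(1+\eta/6)^r\ge A$. Let $g$ be the AND of $r$ copies of $F$ on disjoint variables. This function is monotone.

In the Yes case, stacking trees for the copies gives $\mathrm{DT}(g)\le s^r$. In the No case, we use the inclusion $(\mathrm{Ball}_4)^r\subseteq\mathrm{Ball}_{4r}$. Together with (1), (2) and Lemma 6.6, it gives $\mathrm{DT}(g,\mathrm{Ball}_{4r})>As^r$.

Choose $q=d/\mathrm{polylog}\,d$ so that $g$ has at most $d/2$ variables, and hence $s^r\le d^{2r}$. The argument of part (a), with $j=4r$, gives $(nt)^{O(1)}\ge2^{\kappa q}$. Since $\log n\le\sqrt d=o(q)$, we conclude that $t\ge2^{\Omega(q)}$. ∎

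### 6.5 Consequences

*Proof of Corollary 3.* The second statement implies the first by Proposition 4.3. For the converse, suppose that $\mathcal D_n$ is $n^a$-smooth, and let $d=\mathrm{codim}_{n^{-k}}(\mathcal D_n)$. The learner for the constant $k+4a+2$ handles all sizes $s\le d^2$, and its error is at most $n^{-k}/(2n^{4a})$. If its running time is $t$, then Theorem 2(a) gives $d\le\max\{C\log n,(\log t)/c\}\le\mathrm{polylog}\,n$. ∎

**The entries of Table 1.** For $1/n\le p\le1/2$, the distribution $\mu_p$ is $n$-smooth, and its heaviest subcube of codimension $k$ has mass $(1-p)^k$. So $\mathrm{codim}_\tau(\mu_p)=\Theta(\min\{n,(\log n)/p\})$ whenever $\tau=n^{-\Theta(1)}$. For $p\le p_0$, we can apply Theorem 2(a) with $\tau=1/n$.

The Markov chain is $n^2$-smooth, since flipping a bit affects at most two transitions. It gives $0^n$ mass at least $1/6$, so we apply Theorem 2(a) with $\tau=1/6$ and $d=n$. Both upper bounds follow from Proposition 4.3.

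## 7 Hardness for constant error

We finish by letting the distribution depend on the instance, as in [KST23].

**Theorem 7.1 (Monotone targets and constant error).** There is a constant $\varepsilon>0$ for which the following holds. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time query learner properly learns monotone targets of size $s\le n$ to error $\varepsilon$ under all distributions.

*Proof.* Take $F$ and $s$ from the gapped instances of Section 6.4, and let $\varepsilon=\eta/200$. Add dummy variables, always set to $0$ in the examples, so that $n\ge s$. Define $\mathcal D$ as follows.

- With probability $1/2$, choose a uniformly random stray pair, and output a uniformly random subset of it.
- With probability $1/2$, choose a uniformly random rule $\rho=(a,b\to c)$ and index $i\in[\ell]$, and output a uniformly random subset of $\{x_a,x_b,x_c,z_i\}$.

Run the learner on $F$ and $\mathcal D$. Accept if it outputs a tree $T$ with $|T|\le s$ and $\mathrm{dist}_{\mathcal D}(T,F)\le\varepsilon$. The error can be computed exactly, because $\mathcal D$ has polynomial support.

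*Yes case.* We have $\mathrm{DT}(F)\le s$, so we accept with probability at least $2/3$.

*No case.* Let $T$ have error at most $\varepsilon$, and fix its dummy variables to $0$. Call a stray pair or a choice $(\rho,i)$ *spoiled* if $T$ errs on one of the corresponding $4$ or $16$ subsets. At most $8\varepsilon M$ stray pairs and at most $32\varepsilon\ell m$ choices are spoiled. Since $B=1$, each choice accounts for at most two witnesses. All witnesses that do not come from a spoiled pair or choice are intact. By Lemma 6.2 and (2),
$$|T|\ \ge\ M+\ell K-8\varepsilon M-64\varepsilon\ell m\ >\ s+(\eta/2-72\varepsilon)\,\ell m\ >\ s.$$
So we never accept. ∎
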